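# A Short Proof of the Detection Power Theorem for the Asymmetric Independence Model

Claude

*Autonomous unpublished manuscript*

**Summary.** The evidence for an interaction between two risk factors depends on the null model against which it is measured. Yu, Miller, Langefeld, Herrington and Wang showed that, for synergistic interactions, their Asymmetric Independence Model (AIM) yields a larger likelihood ratio statistic than logistic regression (LR). We give a short proof. In each cell we replace the AIM probability by its minimum or maximum with the observed frequency. One polynomial identity and the intermediate value theorem then produce an LR model that is at least as close to the data in every cell. The argument has no case distinctions and identifies exactly when the two statistics are equal. The original theorem also asserts, without proof, the reverse comparison for all antagonistic interactions. We show that this clause is false, and prove a corrected version by the same argument.

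**Keywords:** synergistic interaction; logistic regression; asymmetric independence model

# 1 Introduction

Testing whether two risk factors interact is a routine step in genetics and epidemiology, and the answer depends on the scale on which non-interacting effects are assumed to add (Berrington de González(2007)). LR adds them on the log odds of disease. AIM (Yu(2015)) adds them on the log probability of health. With two binary factors, both tests have the same saturated alternative, so the test whose null fits worse reports the smaller p-value. Neither null model contains the other, however, so the two fits cannot be compared by nesting.

**The Detection Power Theorem**

Theorems 1–3 of (Yu(2015)) are closure properties of AIM. The principal comparison of the two tests is its Theorem 4. Assume that neither factor, acting alone, lowers risk. Call the interaction *synergistic* if the risk with both factors present is at least the value that LR extrapolates from the other three cells, and *antagonistic* otherwise. The theorem states that AIM gives the smaller p-value for synergistic interactions. Its final clause states that LR does so for antagonistic ones.

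**Limitations of the Existing Proof and Statement**

The proof in Appendix G of (Yu(2015)) first shows that the maximum likelihood AIM probabilities inherit the ordering of the data. This takes a two-case analysis of the likelihood equations. It then constructs auxiliary LR models, compares their predictions with those of AIM, and proves a mixture inequality for the likelihood. The final comparison splits into two further cases. No proof of the antagonistic clause is given.

The statement also needs two corrections. Strict inequality is impossible when one factor has no effect at all, since both nulls then fit perfectly. More seriously, the antagonistic clause is false.

In what follows we: i) prove the synergistic comparison under the original hypotheses, with strict inequality apart from the exception just noted; ii) prove a corrected antagonistic comparison; and iii) give counterexamples to the original antagonistic clause. No result of (Yu(2015)) is assumed.

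# 2 Comparison of the AIM and LR Nulls

Let $N_{lm}>0$ be the number of subjects with $(X_1,X_2)=(l,m)\in\{0,1\}^2$, and let $p_{lm}$ be the fraction of them who are cases. We never use integrality, so the $p_{lm}$ may equally be true probabilities and the $N_{lm}$ expected counts. A *table* is a vector

$$x=(x_{00},x_{10},x_{01},x_{11})=(a,b,c,d)\in[0,1]^4 .$$

The LR and AIM extrapolations to cell $11$ are defined by

$$\operatorname{logit}p'_{11}=\operatorname{logit}p_{10}+\operatorname{logit}p_{01}-\operatorname{logit}p_{00},\qquad 1-p''_{11}=\frac{(1-p_{10})(1-p_{01})}{1-p_{00}} .$$

As in the original theorem, the definition of $p'_{11}$ requires $0<p_{00},p_{10},p_{01}<1$. We also take $p_{11}>0$, which the hypotheses of either theorem below imply. The value $p_{11}=1$ is allowed.

**The Two Null Models**

LR sets $\operatorname{logit}x_{lm}$ equal to a linear predictor $\beta_0+\beta_1l+\beta_2m$, and AIM does the same with $\log(1-x_{lm})$. Thus the LR tables and the AIM tables in $(0,1)^4$ are the zeros of, respectively,

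$$F(x)=ad(1-b)(1-c)-bc(1-a)(1-d),$$

$$G(x)=(1-b)(1-c)-(1-a)(1-d).$$

Both functions are nondecreasing in $a,d$ and nonincreasing in $b,c$. Moreover, $F(p)$ has the sign of $p_{11}-p'_{11}$, and $G(p)$ has the sign of $p_{11}-p''_{11}$.

Collecting terms gives $aG-F=(1-d)\,[\,a(1-b)(1-c)-a(1-a)+bc(1-a)\,]$, and the bracket equals $a^2-ab-ac+bc$. Hence

$$F=aG-(1-d)(b-a)(c-a). \tag{1}$$

**Model Fitting and Hypothesis Testing**

With $0\log 0=0$, the log-likelihood of a table is

$$L(x)=\sum_{l,m}N_{lm}\big[p_{lm}\log x_{lm}+(1-p_{lm})\log(1-x_{lm})\big].$$

A *fit* is a maximizer of $L$ over one of the null models. Both fits exist in $(0,1)^4$ by compactness: a lower bound on $L$ keeps $a,b,c$ away from $0$ and $1$ and keeps $d$ away from $0$, and either null equation then keeps $d$ away from $1$. Denote the maxima by $L^{(A)}$ and $L^{(LR)}$. The test statistics are

$$T_{\rm AIM}=2\big(L(p)-L^{(A)}\big),\qquad T_{\rm LR}=2\big(L(p)-L^{(LR)}\big),$$

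and both are referred to the $\chi^2_1$ distribution. We use two routine facts, the second only for the equality case.

**Fact 1:** *Moving one or more entries of a table in $(0,1)^4$ toward the corresponding entries of $p$, without passing them, strictly increases $L$.* Indeed, $\partial L/\partial x_{lm}=N_{lm}(p_{lm}-x_{lm})/[x_{lm}(1-x_{lm})]$.

**Fact 2:** *A fit $q$ that agrees with $p$ in one cell equals $p$.* Indeed, the derivative $e_{lm}$ of $L$ with respect to the linear predictor of cell $lm$ is a nonzero multiple of $p_{lm}-q_{lm}$. Stationarity in $\beta_0,\beta_1,\beta_2$ gives $\sum e_{lm}=e_{10}+e_{11}=e_{01}+e_{11}=0$, so $e_{00}=e_{11}=-e_{10}=-e_{01}$.

**Detection Power for Synergistic and Antagonistic Interactions**

Call $X_1$ *inert* if $p_{10}=p_{00}$ and $p_{11}=p_{01}$, and call $X_2$ inert if $p_{01}=p_{00}$ and $p_{11}=p_{10}$. If a factor is inert, then $F(p)=G(p)=0$ and both statistics vanish.

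**Theorem 1: Assume $p_{10}\ge p_{00}$, $p_{01}\ge p_{00}$ and $p_{11}\ge p'_{11}$. Then $T_{\rm AIM}\ge T_{\rm LR}$. Unless a factor is inert, the inequality is strict, and AIM gives a strictly smaller p-value than LR.**

*Proof:* See Appendix A.

**Theorem 2: Assume $\max(p_{10},p_{01})\le p_{11}\le p''_{11}$. Then $T_{\rm LR}\ge T_{\rm AIM}$. Unless a factor is inert, the inequality is strict, and LR gives a strictly smaller p-value than AIM.**

*Proof:* See Appendix B.

*Comments:*

1) Theorem 1 is the synergistic statement of (Yu(2015)), with its equality case made explicit. As in the original proof, detection power is compared table by table: at any significance level, AIM rejects on every such table on which LR rejects.

2) The proof shows more. For *every* AIM table $q$, it finds an LR table whose entries lie between those of $q$ and $p$. LR therefore fits at least as well as AIM under any criterion that improves as entries approach the data, such as weighted least squares.

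# 3 Counterexamples for Antagonistic Interactions

Both tables below satisfy $p_{10},p_{01}\ge p_{00}$ and $p_{11}<p'_{11}$, yet have $T_{\rm AIM}>T_{\rm LR}$. Each refutes the last clause of Theorem 4 of (Yu(2015)). Together they show that neither bound in our Theorem 2 can be omitted.

**Joint risk between the two extrapolations**

Let all $N_{lm}=N$ and $p=(0.5,\,0.75,\,0.75,\,0.899)$, so that $p''_{11}=0.875$ and $p'_{11}=0.9$. Each statistic is the minimum of $2N\sum D(p_{lm}\|x_{lm})$ over its null model, where $D$ is the Bernoulli Kullback–Leibler divergence. We use the standard Pinsker and chi-squared bounds (Gibbs(2002)):

$$2(u-v)^2\le D(u\|v)\le\frac{(u-v)^2}{v(1-v)} .$$

The LR table $(0.5,0.75,0.75,0.9)$ gives

$$T_{\rm LR}\le 2N(0.001)^2/0.09<2.3\times10^{-5}N .$$

On the other hand, $G(p)=0.012$, and every partial derivative of $G$ has absolute value at most $1$. So the AIM fit $q$ has $\sum|p_{lm}-q_{lm}|\ge0.012$. By the Cauchy–Schwarz inequality,

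$$T_{\rm AIM}\ge4N\sum(p_{lm}-q_{lm})^2\ge N(0.012)^2=1.44\times10^{-4}N>T_{\rm LR}.$$

**Joint risk below a single-factor risk**

Let $p=(\tfrac14,\tfrac14,\tfrac34,\tfrac12)$, with any cell sizes. Here $p_{11}<p'_{11}=p''_{11}=\tfrac34$. Recoding $X_1$ as $1-X_1$ only changes the signs of $F$ and $G$, so it preserves both null models and both statistics. The recoded table $(\tfrac14,\tfrac14,\tfrac12,\tfrac34)$ satisfies the hypotheses of Theorem 1 and has no inert factor. Hence $T_{\rm AIM}>T_{\rm LR}$.

# 4 Related Work and Discussion

The closest work is Appendix G of (Yu(2015)), and several of our ingredients have counterparts there. That proof improves a likelihood by moving toward the data, and it applies the intermediate value theorem in one of its cases. Its equation (30) amounts to the case $G=0$ of identity (1), and its equation (24) contains the AIM instance of Fact 2. A journal version appeared as (Yu(2019)). Our comparisons and corrections refer to the arXiv text, and we have not examined the journal version's supplementary material.

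The new step is the cellwise minimum and maximum in (2) below. The earlier proof must establish that the AIM fit is ordered like the data. We instead impose the ordering, at no cost in likelihood. The resulting table need not belong to AIM, but it satisfies $G\le0$, which is all that identity (1) requires. This removes the ordering lemma, the explicit auxiliary LR models and both case distinctions. We know of no earlier proof along these lines.

The AIM null is also known as simple independent action (Weinberg(1986)), (Piegorsch(1988)) and is closely related to the noisy-OR model (Pearl(1988)). Implications between the *signs* of interactions on different scales are well known. For example, multiplicative or supermultiplicative effects of two risk factors are superadditive; see Section E of (Katsoulis(2020)). The sign implication we draw from (1) is of this type. It reflects the general fact that increasing convex transformations preserve monotone supermodularity (Topkis(1998)). Such implications concern a single table, and do not by themselves order two maximized likelihoods.

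# 5 Conclusions

For synergistic data, every AIM table is matched or improved in all four cells by an LR table. This gives the detection power theorem of (Yu(2015)) in a few lines, together with its exact equality case. The reverse comparison does not hold for all antagonistic interactions. It does hold when the joint risk lies between the larger single-factor risk and the AIM extrapolation.

# 6 Supplementary

**Appendix A: Proof of the Comparison for Synergistic Interactions**

Let $q$ be an AIM fit, and define $r\in(0,1)^4$ by

$$r=\big(\min(p_{00},q_{00}),\ \max(p_{10},q_{10}),\ \max(p_{01},q_{01}),\ \min(p_{11},q_{11})\big). \tag{2}$$

By monotonicity, $G(r)\le G(q)=0$. Since $p_{00}\le p_{10},p_{01}$, we also have

$$r_{00}\le p_{00}\le\min(r_{10},r_{01}). \tag{3}$$

Identity (1) therefore gives $F(r)\le0$, while synergy means $F(p)\ge0$. So the segment from $r$ to $p$ contains a table $s$ with $F(s)=0$. This is an LR table. (It lies in $(0,1)^4$ even if $p_{11}=1$, since then $F(p)>0$ and $s\ne p$.) In passing from $q$ to $r$ to $s$, entries move only toward those of $p$. By Fact 1,

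$$L^{(A)}=L(q)\le L(r)\le L(s)\le L^{(LR)},$$

that is, $T_{\rm AIM}\ge T_{\rm LR}$.

If equality holds, Fact 1 forces $q=r=s$. Then $F(q)=G(q)=0$, and (1) gives $(q_{10}-q_{00})(q_{01}-q_{00})=0$. Now (3) gives $q_{00}=p_{00}$, so $q=p$ by Fact 2. Thus $G(p)=0$ and $p_{00}$ equals $p_{10}$ or $p_{01}$, which makes a factor inert.

Q.E.D.

**Appendix B: Proof of the Corrected Comparison for Antagonistic Interactions**

Since $F$ and $G$ are symmetric in $a$ and $d$, identity (1) also gives

$$dG=F+(1-a)(d-b)(d-c). \tag{4}$$

Here $p\in(0,1)^4$, because $p_{11}\le p''_{11}<1$. Let $q$ be an LR fit, and define $r$ by (2) with minima and maxima exchanged. Then $F(r)\ge F(q)=0$ and

$$\max(r_{10},r_{01})\le p_{11}\le r_{11}. \tag{5}$$

By (4), $G(r)\ge0$, while $G(p)\le0$ by hypothesis. So the segment from $r$ to $p$ contains an AIM table $s$, and Fact 1 gives

$$L^{(LR)}=L(q)\le L(r)\le L(s)\le L^{(A)}.$$

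If equality holds, then $q=r=s$, and (4) gives $(q_{11}-q_{10})(q_{11}-q_{01})=0$. Now (5) gives $q_{11}=p_{11}$, so $q=p$ by Fact 2. Thus $G(p)=0$ and $p_{11}$ equals $p_{10}$ or $p_{01}$, which makes a factor inert.

Q.E.D.
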